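# UNIMODAL TILTING OF A GAUSSIAN KERNEL ESTIMATOR AT VERY SMALL BANDWIDTHS: COLLAPSE, TRIMMING AND THE GRENANDER LIMIT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall and Huang (2002) showed that a kernel density estimator can be made unimodal, at every bandwidth, by reweighting the data. We ask what their method estimates when the bandwidth is very small, and give the answer for the Gaussian kernel. The critical scale is $h\sim\tau(\log n)^{3/2}/n$, and the critical constant is $\kappa=\pi^{-1}(2/27)^{1/2}$. Let the true density $f$ be bounded, unimodal, and continuous inside its support. If $\tau\sup f<\kappa$, the least-squares form of the estimator collapses to a spike, and we find the exponent at which its error diverges. If $\tau\sup f>\kappa$ and $f$ is not flat at level $\kappa/\tau$, the estimator discards the region where $f<\kappa/\tau$ and has an explicit limit. Suppose further that $f$ has an interior mode, a positive infimum $f_{\min}$ on its support, and slopes bounded away from zero and infinity. Then we obtain the exact error exponent when $1<\tau f_{\min}/\kappa\le(3/2)^{1/2}$. For larger finite $\tau$ the estimator is first-order equivalent to Grenander's estimator with known mode.

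*Key words and phrases:* Bandwidth, biased bootstrap, Grenander estimator, phase transition, positive quadrature, power divergence, spacings, tilting, undersmoothing.

## 1. Introduction

Smoothing and shape constraints are two ways of regularising a density estimator, and it is natural to ask how far the second can replace the first. The method of Hall and Huang (2002) is well suited to this question, because it separates them. A bandwidth $h$ is chosen first, and the data are then reweighted as little as is needed to make the kernel estimator unimodal. Hall and Huang proved that the estimator exists for every $h$. Their consistency theorem, however, requires $h$ to be of larger order than $n^{\epsilon-1/3}$. In that range the ordinary estimator already estimates the slope of a smooth density, and the constraint has little to do.

As $h$ decreases one might expect the constraint to take over, and the estimator to approach that of Grenander (1956). This cannot go on indefinitely. The kernels are centred at the data, and a gap in the sample produces a dip that no choice of weights can remove completely. A monotone estimate can pass a gap only by taking a small step there.

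We determine the consequences for the Gaussian kernel, which Hall and Huang used in all their numerical work. Let $h\sim\tau(\log n)^{3/2}/n$. Under the conditions of Section 3, the estimator passes through four regimes as $\tau$ increases. At first it is a spike. Next it reproduces the shape of $f$, but only above an explicit density level. It then becomes consistent, at a rate that varies with $\tau$. Finally it agrees to first order with Grenander's estimator, although it is not told the location of the mode. We find the boundaries between these regimes exactly.

The first two regimes need no smoothness beyond continuity. The last two are established for densities that are bounded below on their support and have slopes bounded away from zero and infinity. For a density that is unimodal and continuous on the whole line, our results show that when $h\to0$, consistency in probability holds if and only if $nh/(\log n)^{3/2}\to\infty$.

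Tilting was developed in a general setting by Hall and Presnell (1999). Hall and Kang (2005) obtained unimodality by moving the data instead. Without either device the least bandwidth giving unimodality is that of Silverman (1981), which is of size $n^{-1/5}$ under the conditions of Mammen, Marron and Fisher (1992). Van der Vaart and van der Laan (2003) compared isotonised kernel estimators with Grenander's estimator. An isotonised estimator need not be a mixture of kernels, so gaps do not obstruct it. Ma, Wu and Yang (2024) found, up to constant factors, the number of freely placed atoms needed to approximate a Gaussian mixture to a given accuracy. Here the atoms are confined to a random set, and the exact constants determine the answer. We know of no earlier results on the estimator of Hall and Huang for $h$ below $n^{-1/3}$.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent with density $f$, distribution $F$ and empirical distribution $F_n$. Write $\phi_h$ for the $N(0,h^2)$ density, $\phi=\phi_1$, and $\|\cdot\|$, $\|\cdot\|_1$ for the $L_2$ and $L_1$ norms. For a probability vector $p$ and a nonrandom bandwidth $h=h(n)$, put

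$$\hat f(x|p)=\sum_{i=1}^n p_i\,\phi_h(x-X_i).$$

Let $\hat f$ be the version with each $p_i=1/n$.

A function is unimodal if it is nondecreasing to the left of some point and nonincreasing to the right. Let $\mathcal P_h$ be the set of $p$ for which $\hat f(\cdot|p)$ is unimodal. This set is nonempty and compact. Gaussian convolution preserves unimodality (Ibragimov (1956)), so

$$\mathcal P_h\subseteq\mathcal P_{h'}\quad\text{for } h\le h'.\tag{2.1}$$

Following Hall and Huang, let $\hat p$ minimise $\|\hat f(\cdot|p)-\hat f\|^2$ over $\mathcal P_h$, and write $\tilde f=\hat f(\cdot|\hat p)$. Let $\bar p$ minimise over $\mathcal P_h$ one of the power divergences

$$D_\rho(p)=\frac{n-\sum_i(np_i)^\rho}{\rho(1-\rho)}\quad(0<\rho<1),\qquad D_1(p)=\sum_ip_i\log(np_i).$$

Our results apply to any choice of minimisers. Define

$$L=\log n,\qquad \tau_n=\frac{nh}{L^{3/2}},\qquad \kappa=\frac1\pi\Big(\frac2{27}\Big)^{1/2}\approx0.0866,\qquad a(v)=\frac4{27v^2}.$$

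The following heuristic, which Section 5 makes rigorous, explains these quantities. Call an interval a *$v$-gap* if it has length $vh/(\kappa L^{1/2})$ and contains no data. Where $\tau_nf=\beta\kappa$, an interval of this length is empty with probability about $n^{-\beta v}$.

Gaussian kernels placed on a lattice with spacing $gh$ produce a ripple of relative size about $\exp(-2\pi^2/g^2)$. A single gap of length $gh$ turns out to force an oscillation of the same exponential order, which for a $v$-gap is $n^{-a(v)}$. In a monotone function these oscillations accumulate. Elementary calculus gives

$$\min_{v>0}\{k\,a(v)+\beta v\}=(k\beta^2)^{1/3}\qquad(k,\beta>0),\tag{2.2}$$

with $\beta v$ contributing two-thirds of the minimum. Taking $k=1$, we expect that a monotone estimate can remain nearly level for about $n^{\beta^{2/3}}$ bandwidths, and no longer. This is a macroscopic distance when $\beta>1$.

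## 3. Theoretical Properties

Assume that (i) $f$ is bounded and unimodal, $\{f>0\}$ is an open interval, and $f$ is continuous on that interval. Let $f_{\max}$ and $f_{\min}$ be the supremum and infimum of $f$ there. Our first result describes collapse and trimming.

**Theorem 3.1.** *Assume* (i), *$h\to0$ and $\tau_n\to\tau\in(0,\infty]$. Put $t=\kappa/\tau$ and $S=\{f>t\}$.*

(a) *If $t>f_{\max}$ then*

$$\|\tilde f-f\|^2=n^{1-(f_{\max}/t)^{2/3}+o_p(1)}.\tag{3.1}$$

(b) *Suppose $t<f_{\max}$ and, if $t>0$, that $\{f=t\}$ has Lebesgue measure zero. Let $c_t=\{1-F(S)\}/|S|$, with $c_0=0$. Then, in probability,*

$$\|\tilde f-(f+c_t)1_S\|\to0,\qquad\big\|\hat f(\cdot|\bar p)-f1_S/F(S)\big\|_1\to0.\tag{3.2}$$

Thus both distances discard the same region. Least squares restores the lost mass additively, and power divergence restores it proportionally. The unconstrained estimator is consistent throughout Theorem 3.1, since $nh\to\infty$, so the damage is caused entirely by the constraint.

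**Corollary 3.1.** *Assume* (i) *and $h\to0$, and interpret $\kappa/0$ as $\infty$. If $\tau_n\to\infty$ or $\liminf\tau_n>\kappa/f_{\min}$, then $\tilde f$ is consistent in $L_2$ and $\hat f(\cdot|\bar p)$ is consistent in $L_1$, in probability. If $\liminf\tau_n<\kappa/f_{\min}$, then no choice of $p\in\mathcal P_h$ gives consistency in either norm.*

Next we consider rates. Assume in addition that (ii) $\{f>0\}=(A,B)$, $f_{\min}>0$, the mode $m$ lies in $(A,B)$, and $|f(x)-f(y)|/|x-y|$ is bounded away from zero and infinity for distinct $x,y\in(A,B)$ on the same side of $m$.

Under (ii) a forced step of height $\varepsilon$ can be made up over a distance of order $\varepsilon$, at a squared $L_2$ cost of order $\varepsilon^3$. Also, $v$-gaps occur only when $\beta v\le1$. This leads to the exponent

$$\gamma(\beta)=\min_{0<v\le1/\beta}\{3a(v)+\beta v\}-1=\begin{cases}(3\beta^2)^{1/3}-1,&1<\beta^2\le9/8,\\[2pt] 4\beta^2/9,&\beta^2\ge9/8.\end{cases}\tag{3.3}$$

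**Theorem 3.2.** *Assume* (i) *and* (ii), *and that $\tau_nf_{\min}/\kappa\to\beta$, where $1<\beta^2\le3/2$. Then*

$$\|\tilde f-f\|^2=n^{-\gamma(\beta)+o_p(1)}.$$

*The same formula holds for $\inf_{p\in\mathcal P_h}\|\hat f(\cdot|p)-f\|^2$.*

Hence even weights chosen with knowledge of $f$ cannot improve the exponent. In the first case of (3.3) the dominant contribution comes from polynomially many gaps. In the second it comes from the longest gaps in the sample.

At $\beta^2=3/2$ the exponent reaches $2/3$. Let $\check f$ be Grenander's estimator based on the true mode. It is the derivative of the greatest convex minorant of $F_n$ on $[A,m]$, and of the least concave majorant on $[m,B]$. We take it to be upper semicontinuous, and zero outside $[A,B]$.

**Theorem 3.3.** *Assume* (i) *and* (ii), *that $\liminf\tau_nf_{\min}/\kappa>(3/2)^{1/2}$, and that $h=O(n^{-b})$ for some $b>2/3$. Then*

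$$\|\tilde f-\check f\|=o_p(n^{-1/3}).$$

*If instead $\tau_nf_{\min}/\kappa\to\beta$ with $1<\beta^2<3/2$, then $n^{1/3}\|\tilde f-\check f\|\to\infty$ in probability.*

The upper bound on $h$ controls the bias caused by the jumps of $f$ at $A$ and $B$. Hall and Huang explained why tilting should not be expected to reduce error to first order at conventional bandwidths. Under heavy undersmoothing the position is different. At the critical scale $\hat f$ has mean integrated squared error of order $(\log n)^{-3/2}$, while in the first part of Theorem 3.3 the integrated squared error of $\tilde f$ is $O_p(n^{\epsilon-2/3})$ for every $\epsilon>0$.

## 4. Examples

For the standard normal density, collapse occurs when $\tau<\kappa(2\pi)^{1/2}\approx0.217$. For larger finite $\tau$ the estimator is asymptotically confined to the interval where $x^2<2\log[\tau/\{\kappa(2\pi)^{1/2}\}]$.

The density $f(x)=(2-|x|)/3$ on $(-1,1)$ exhibits every regime. Put $\beta=\tau/(3\kappa)$.

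| Range | Behaviour of $\tilde f$ | Integrated squared error |
|---|---|---|
| $0<\beta<1/2$ | spike | $n^{1-(2\beta)^{2/3}+o_p(1)}$ |
| $1/2<\beta<1$ | confined to $\lvert x\rvert<2-1/\beta$ | positive limit |
| $1<\beta^2\le9/8$ | consistent | $n^{1-(3\beta^2)^{1/3}+o_p(1)}$ |
| $9/8\le\beta^2\le3/2$ | consistent | $n^{-4\beta^2/9+o_p(1)}$ |
| $3/2<\beta^2<\infty$ | equivalent to $\check f$ | $O_p(n^{\epsilon-2/3})$ |

These constants are not finite-sample prescriptions. The theory treats the decisive gaps as short compared with $h$, whereas for $n=10^6$ and $\beta=1$ they are about two bandwidths long. We do not treat compactly supported kernels, the boundary case $t=f_{\max}$, or the rate at $\beta=1$.

## 5. Technical Arguments

We write "whp" for "with probability tending to 1". The letters $C$ and $c$ denote positive constants that may depend on fixed parameters but not on $n$. In Sections 5.1 and 5.2 we assume (i), and that $\tau_n$ has a finite positive limit.

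### 5.1. The effect of gaps

The next proof uses a band-limited test function of a kind familiar from one-sided approximation theory.

**Lemma 5.1.** *Fix $v,\zeta>0$. For all large $n$, every probability vector $p$ and every centre $z$ of a $v$-gap, the function $u=\hat f(\cdot|p)$ satisfies*

$$u(z)\le n^{a(v)+\zeta}\sup_{|x-z|\le n^\zeta h}|u(x)-u(z)|+n^{-2}.\tag{5.1}$$

**Proof.** Choose $\lambda>1$ with $\lambda^2a(v)<a(v)+\zeta$. The function $\cos\{\omega/(2\lambda)\}$ on $[-\pi\lambda,\pi\lambda]$ vanishes at both ends and has Rayleigh quotient $1/(4\lambda^2)<1/4$. By approximation and Plancherel's theorem there is a real even $\psi$, with smooth Fourier transform supported in that interval, such that $\int x^2\psi^2<\frac14\int\psi^2$.

Put $g=v/(\kappa L^{1/2})$ and $T(x)=\{\frac14-(x/g)^2\}\psi(x/g)^2$. Then $T(x)\le0$ for $|x|\ge g/2$, and $\int T=cg$. The Fourier transform of $T$ is supported where

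$$\omega^2/2\le2\pi^2\lambda^2/g^2=\lambda^2a(v)L.$$

Multiply this transform by $e^{\omega^2/2}$ and invert, obtaining $\chi$ with $\chi*\phi=T$ and $\int\chi=cg$. Integration by parts gives, for every $k$,

$$|\chi(x)|\le C_kL^{k/2}n^{\lambda^2a(v)}(1+|x|)^{-k}.$$

Now $\int\chi(x)u(z+hx)\,dx=h^{-1}\sum_ip_iT\{(X_i-z)/h\}\le0$, so

$$cg\,u(z)\le\int|\chi(x)|\,|u(z+hx)-u(z)|\,dx.$$

Split the integral at $|x|=n^\zeta$, use $u\le1/h\le n$ in the outer part, and take $k$ large. ∎

Consider $N$ disjoint intervals of length $vh/(\kappa L^{1/2})$, on which $\tau_nf\le\beta\kappa$. Each has $F$-measure at most $\beta vL/n$. The indicators that they are empty are negatively associated, so Chernoff's bounds apply to their sum (Dubhashi and Ranjan (1998)). Hence, for large $n$,

$$P\big(\text{fewer than }\tfrac14Nn^{-\beta v}\text{ are empty}\big)\le\exp(-cNn^{-\beta v}).\tag{5.2}$$

**Proposition 5.1.** *Let $0<\beta^{2/3}<w<1$. Whp the following holds for every $p\in\mathcal P_h$, with $\theta$ the mode of $\hat f(\cdot|p)$. If $|X_i-\theta|>n^wh$, and $\tau_nf\le\beta\kappa$ on $[X_i-n^wh,X_i+n^wh]$, then $p_i\le n^{-2}$.*

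**Proof.** By (2.2), choose $v$ with $a(v)+\beta v=\beta^{2/3}$. Put $\zeta=(w-\beta^{2/3})/4$ and fix an integer $k\ge3/\zeta$. Divide each half of the stated interval into $k$ equal stretches. Pack each stretch with disjoint blocks of length $2n^\zeta h$; their number is of order $n^{w-\zeta}$.

Note that $w-\zeta-\beta v=a(v)+3\zeta$. Apply (5.2) to the other data, conditionally on $X_i$, and sum over $i$. Whp, for every $i$ satisfying the condition on $f$, each stretch has at least $n^{a(v)+2\zeta}$ blocks with a $v$-gap at the centre.

If $u=\hat f(\cdot|p)$ is monotone on a stretch, its oscillations on the blocks sum to at most its maximum there. Averaging (5.1) over the blocks with gaps gives $\min u\le n^{-\zeta}\max u+n^{-2}$ on that stretch. Apply this successively to the $k$ stretches lying between $\theta$ and $X_i$, starting from $u\le n$. We obtain $u(X_i)\le(k+1)n^{-2}$. Finally, $p_i\le h\,u(X_i)/\phi(0)$ and $h\to0$. ∎

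### 5.2. Construction of unimodal weights

We first show that scattered gaps are no worse than one gap of the same total length. The underlying fact is the theorem of Babenko (1984), that a trigonometric polynomial of degree $k$ with mean zero is nonnegative on a set of measure at least $2\pi/(k+1)$. We need a stable version for discrete nodes. Its proof combines an inequality of Logvinenko and Sereda (1974) type with the duality method for positive quadrature used by Mhaskar, Narcowich and Ward (2001).

**Lemma 5.2.** *For each $\eta\in(0,1)$ there is $C_1$ with the following property. Let $q\ge C_1$ be an integer dividing $M$. Divide a circle into $M$ cells of length $\ell$, at most $(1-\eta)q$ of which are declared bad. Let every other cell $\Delta$ carry a probability measure $\pi_\Delta$. Then some measure $\sigma=\sum c_\Delta\pi_\Delta$, with $0\le c_\Delta\le2\ell/\eta$, agrees with Lebesgue measure on all trigonometric polynomials with frequencies $|\omega|<\Omega=2\pi/(q\ell)$. If no cell is bad then $|c_\Delta/\ell-1|\le C_1/q$.*

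**Proof.** Let $U$ be the union of the cells whose index is not congruent modulo $q$ to that of a bad cell. It has period $q\ell$ and occupies a fraction $\alpha\ge\eta$ of the circle. The frequencies of $1_U$ are multiples of $\Omega$, so $\int_UT=\alpha\int T$ for every real polynomial $T$ of the stated kind.

There is a function $W$ of period $q\ell$, vanishing off $U$ and bounded in terms of $\eta$ alone, that has mean 1 and zero Fourier coefficients at $\pm\Omega$ and $\pm2\Omega$. To obtain it, take $1_U$ times a trigonometric polynomial of degree 2 in $\Omega x$, and solve the resulting Gram system. The least eigenvalue of that system is bounded below in terms of $\eta$. This is because, by compactness, the fraction of the period on which a normalised polynomial of degree 2 has modulus below $\epsilon$ tends to zero uniformly as $\epsilon\to0$.

All frequencies of $WT-T$ exceed $2\Omega$ in modulus. The de la Vallée Poussin kernel has multiplier 1 on $[-\Omega,\Omega]$ and 0 outside $[-2\Omega,2\Omega]$, and has $L_1$ norm at most 3. Convolving it with $WT$ recovers $T$. Therefore $\|T\|_1\le C_0\int_U|T|$, where $C_0=C_0(\eta)$.

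Write $T_\Delta=\int T\,d\pi_\Delta$, and let sums run over $\Delta\subseteq U$. By Bernstein's inequality in $L_1$,

$$\sum\int_\Delta|T-T_\Delta|\le\ell\|T'\|_1\le(2\pi/q)\|T\|_1.$$

Put $C_1=4\pi C_0$. For $q\ge C_1$ we deduce that $\|T\|_1\le2C_0\ell\sum|T_\Delta|$, and then that

$$\Big|\alpha\int T-\ell\sum T_\Delta\Big|\le(C_1/q)\,\ell\sum|T_\Delta|.$$

By the Hahn–Banach theorem there are numbers $|d_\Delta|\le C_1/q\le1$ with $\alpha\int T=\ell\sum(1+d_\Delta)T_\Delta$ for all $T$. Take $c_\Delta=\ell(1+d_\Delta)/\alpha$ on $U$, and $c_\Delta=0$ elsewhere. ∎

In the next result $m$ is any fixed point, and $J=J_n$ is a nonrandom compact interval containing $J_m=[m-Lh,m+Lh]$. Call $G$ *admissible* if it is nonnegative and unimodal, vanishes outside $J$, and equals its finite supremum on $J_m$.

**Proposition 5.2.** *Let $0<w\le1$ and $w<\beta^{2/3}$. Suppose $|J|\le n^wh$, and $\tau_nf\ge\beta\kappa$ within distance $2Lh$ of $J$. Whp there exist a measure $\mu$, with masses $\mu_i\ge0$ at the $X_i$, and a function $H$, unimodal about $m$ with $1-n^{-c}\le H\le1$, such that:*

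(a) *For every admissible $G$ and every $h'\ge h$, the function $\phi_{h'}*(G\mu)$ is unimodal and bounded by $C\sup G$, and*

$$\|\phi_{h'}*(G\mu)-GH\|_1\le Ch'\sup G.$$

*If $w=1$ and $\epsilon>0$ is given, the construction can be arranged so that also:*

(b) *For some fixed $\zeta>0$, the function $Z(x)=\sup_z\{H(z)-H(x)-n^{-\zeta}|x-z|\}$ satisfies $\|Z\|^2\le n^{\epsilon-\gamma(\beta)}$.*

(c) *If $J$ is fixed, then $\max_in\mu_i\le C$, and $|nf(X_i)\mu_i-1|\le\epsilon$ for all but $o_p(n)$ of the data in $J$.*

**Proof.** Put the origin at $m$ and measure length in units of $h$. Masses are multiplied by $h$ on returning to the original scale. Let $J^+$ be the $L$-neighbourhood of $J$.

*Step 1: Classifying locations.* For small $\eta>0$ put

$$\eta_1=1-\eta+\eta\log\eta,\qquad\beta'=\eta_1(1-\eta)^2\beta,\qquad\alpha=\{(1-\eta)\beta'^2\}^{1/3}.$$

Fix $\eta$ so that $\alpha>w$, and fix an integer $q_0\ge\max(C_1,1/\eta)$. Define $a_q=(1-\eta)a(q\delta)$ and $b_q=\beta'q\delta$, where $\delta>0$ is so small that $a_{q_0}\ge2$. By (2.2),

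$$a_q+b_q\ge\alpha.\tag{5.3}$$

Choose $q_1>q_0$ with $b_{q_1}>2$.

Divide the line into cells of length $\ell=\delta/(\kappa L^{1/2})$. Let $M$ be a multiple of $q_1!$ with $M\ell\sim L$. To each $y\in J^+$ attach a window of $M$ consecutive cells, depending only on the cell of $y$, that contains $[y-L/3,y+L/3]$ and lies in $[y-L,y+L]$. There are at most $n^{1+o(1)}$ distinct windows.

Each cell in a window has expected count at least $\beta\delta L$. Call it bad if it holds fewer than $\eta\beta\delta L$ data. Chernoff's bound for the total count shows that $j$ given cells are all bad with probability at most $n^{-\eta_1\beta\delta j}$.

The *type* $q(y)$, of $y$ and of its window, is the least $q\ge q_0$ for which the window has at most $(1-\eta)q$ bad cells. A window of type at least $q>q_0$ has more than $(1-\eta)^2q$ bad cells. Since $M=n^{o(1)}$, for fixed $k$ and $q>q_0$ we have

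$$P(k\text{ given disjoint windows all have type}\ge q)\le n^{-kb_q+o(1)}.\tag{5.4}$$

In particular, whp all types are less than $q_1$. We work on that event.

*Step 2: Local approximation.* Join the ends of the window of $y$ to form a circle. Apply Lemma 5.2 with $q=q(y)$, taking $\pi_\Delta$ uniform on the data in $\Delta$. Extend the resulting measure periodically to a measure $\sigma_y$ on the line. Put $r^2=1/\eta$ and $s^2=r^2-1$. Let $\Phi_y$ be the restriction of $\phi_s(\cdot-y)\sigma_y$ to the window. It is a positive measure on the data.

We claim that, for $j=0,1,2$ and all $x$,

$$|(\phi*\Phi_y)^{(j)}(x)-\phi_r^{(j)}(x-y)|\le L^3n^{-a_{q(y)}}e^{-|x-y|}.\tag{5.5}$$

Without the restriction to the window, completing the square would give

$$(\phi*\Phi_y)(x)=\phi_r(x-y)\,(\phi_{s/r}*\sigma_y)\{\eta y+(1-\eta)x\}.$$

The Fourier coefficients of $\sigma_y$ are bounded by 1, equal 1 at the origin, and vanish for $0<|\omega|<\Omega$. The frequencies have spacing of order $1/L$, and $(s/r)^2\Omega^2/2=a_qL$. Hence $\phi_{s/r}*\sigma_y-1$ and its first two derivatives are $O(L^2n^{-a_q})$. The part of $\sigma_y$ outside the window contributes at most

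$$Ce^{-|x-y|}\int_{|z-y|\ge L/3}e^{|z-y|}\phi_s(z-y)\,d\sigma_y(z)\le Ce^{-|x-y|}e^{-cL^2}.$$

This proves (5.5).

*Step 3: Adding enough slope.* Let $Y_q$ be the set of points of type $q$ in $J^+$, and put

$$\xi_q(x)=L^3n^{-a_q}\int_{Y_q}\big(e^{-|x-y|}+e^{-|x+y|}\big)\,dy,\qquad\xi=\sum_{q_0\le q<q_1}\xi_q,\qquad\Sigma=\int\xi.$$

By (5.3), (5.4), the bound $a_{q_0}\ge2$ and Markov's inequality, $\Sigma\le n^{-c}$ whp. The function $\xi$ is even and at most $\Sigma$. It satisfies $\xi(x')\le e^{|x-x'|}\xi(x)$, and it is at least $n^{-C}$ on $J$. Define

$$H(y)=1-C_2\int_0^{|y|}\xi,\qquad\nu=\int_{J^+}H(y)\,\Phi_y\,dy,\qquad u=\phi*\nu.$$

For any fixed $C_2$ and large $n$, the measure $\nu$ is positive and has bounded mass on unit intervals. By (5.5), $|u^{(j)}-(\phi_r*H)^{(j)}|\le2\xi$ on $J$, for $j\le2$. For $x\ge1/4$,

$$-(\phi_r*H)'(x)=C_2\int_0^\infty\xi(y)\{\phi_r(x-y)-\phi_r(x+y)\}\,dy.$$

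The integrand is nonnegative, and the range $x\le y\le x+1/4$ contributes at least $c\,\xi(x)$ to the integral, with $c$ depending only on $r$. Take $C_2=3/c$, and argue symmetrically for $x\le-1/4$. Using also $|H(y)-H(x)|\le C_2|x-y|e^{|x-y|}\xi(x)$, we obtain on $J$

$$|u-H|+|u''|\le C\xi,\qquad\operatorname{sgn}(x)\,u'(x)\le-\xi(x)\ \text{ for }|x|\ge\tfrac14.\tag{5.6}$$

*Step 4: Proof of* (a). The window of the origin has boundedly many bad cells, so some datum $x_*$ lies in $[-\frac14,\frac14]$. Let $\mu$ equal $\nu$ plus a mass $C_3\Sigma$ at $x_*$. Extra mass at the mode, and deletion of outlying data, are devices also used by Hall and Huang in proving their Theorem 3.3.

Let $I$ be an interval with $[-L,L]\subseteq I\subseteq J$, and put $u_I=\phi*(1_I\mu)$. To the right of $I$ every kernel in $u_I$ is decreasing. If $x\in I$ and $x\ge1/4$, then deleting atoms to the right of $I$, and adding the mass at $x_*$, can only lower the derivative at $x$. Deleting atoms to the left of $I$ changes it by $O(e^{-L^2/3})$. So $u_I'(x)\le0$, by (5.6). Symmetrically, $u_I'\ge0$ on $(-\infty,-\frac14]$. On $[-\frac14,\frac14]$,

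$$u_I''\le C\Sigma+O(e^{-L^2/3})+C_3\Sigma\,\phi''(\tfrac12)<0$$

if $C_3$ is large.

These three sign conditions survive mixing and imply unimodality. Every admissible $G$ is a mixture of such indicators $1_I$, with total weight $\sup G$. Furthermore $u_I\le C$, and

$$\|u_I-1_IH\|_1\le\iint\phi(x-z)|1_I(z)-1_I(x)|\,d\mu(z)\,dx+\int_J|\phi*\mu-H|\le C.$$

This gives (a) for $h'=h$. Further Gaussian smoothing preserves unimodality and the upper bound, and moves the function in $L_1$ by at most $h'$ times its total variation.

*Step 5: Proof of* (b). Now $\alpha>1$. Take $0<4\zeta\le\min(\alpha-1,1)$. Since $h\ge1/n$, in the present units $Z\le\sum_qZ_q$, where

$$Z_q(x)=\sup_{I\ni x}\Big(C_2\int_I\xi_q-q_1^{-1}n^{-1-\zeta}|I|\Big)$$

and $I$ ranges over intervals. If $a_q\ge1+2\zeta$ then $Z_q=0$; this covers $q=q_0$. If $q>q_0$ and $b_q>1$, then $Y_q$ is empty whp.

For any other $q$ put $R=n^{1+3\zeta-a_q}\ge n^\zeta$. By (5.3), $Rn^{-b_q}\le n^{-\zeta}$. For fixed $k>2/\zeta$, (5.4) then shows that whp no interval of length $R$ meets $k$ disjoint windows of type $q$. Thus $Y_q$ has measure $O(L)$ in each such interval, and

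$$\int_I\xi_q\le CL^4n^{-a_q}(1+|I|/R).$$

Consequently only intervals shorter than $R$ matter in the supremum, and $Z_q\le CL^4n^{-a_q}$. Also $Z_q(x)=0$ unless $x$ or $-x$ lies within $2R$ of $Y_q$, since otherwise $\xi_q=O(L^3e^{-R})$ on those intervals.

Whp $Y_q$ meets at most $n^{1-b_q+\zeta}$ cells. On the original scale, therefore,

$$\|Z_q\|^2\le Ch\,n^{1-b_q+\zeta}R\,L^8n^{-2a_q}=n^{1-b_q-3a_q+4\zeta+o(1)}.$$

Since $b_q\le1$, (3.3) gives $3a_q+b_q\ge(1-\eta)\{1+\gamma(\beta')\}$. Taking $\eta$ and $\zeta$ small proves (b).

*Step 6: Proof of* (c). Data in bad cells receive no mass from $\nu$. A datum in a good cell receives at most $2\ell/(\eta^2\beta\delta L)=O(L^{-3/2})$. As $nh=O(L^{3/2})$ and $\Sigma\le n^{-c}$, the first assertion follows.

Given $X_i\in J$, with probability tending to 1 there is no bad cell within distance $2L$ of it, and its own cell holds $\{1+o(1)\}nh\ell f(X_i)$ data. Every window containing $X_i$ then gives that cell a coefficient within a factor $1\pm C_1/q_0$ of $\ell$. Integrating over $y$ yields $|nf(X_i)\mu_i-1|\le C_1/q_0+o(1)$. Take $q_0$ large and apply Markov's inequality to the number of exceptions. ∎

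### 5.3. Proofs of the main results

**Proof of Theorem 3.1.** Since $h\to0$ and $nh\to\infty$, we have $\|\hat f-f\|\to0$ in probability.

(a) Put $w_0=(f_{\max}/t)^{2/3}$. If $w_0<w<1$, Proposition 5.1 shows that whp all but $1/n$ of the weight of $\hat p$ lies within $n^wh$ of the mode. So $\tilde f$ gives mass at least $1/2$ to an interval of length $4n^wh$, and $\|\tilde f\|^2\ge c/(n^wh)$.

If $0<w<w_0$, apply Proposition 5.2(a) with $G=1_J$, where $J$ has length $n^wh$ and is centred at a point at which $f$ is close to $f_{\max}$. Normalising gives a feasible estimate $f_1$ with $\|f_1\|^2\le C/(n^wh)$. By optimality, $\|\tilde f\|\le\|f_1\|+2\|\hat f\|$. Since $h=n^{-1+o(1)}$, (3.1) follows.

(b) Write $f^*=(f+c_t)1_S$. Let $J_0\subset J\subset S$ be compact intervals, with $J_0$ interior to $J$, and let $m$ maximise $f$ on $J_0$. Choose $\tau_0$ with $\kappa/\min_Jf<\tau_0<\tau$. Apply Proposition 5.2 at the bandwidth $\tau_0L^{3/2}/n\le h$, with $w=1$.

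Take $G=f^*1_{J_0}$, raised to its maximum on $J_m$. After normalising, we obtain a feasible estimate at bandwidth $h$ that converges in $L_2$ to $f^*1_{J_0}/\int_{J_0}f^*$. Letting $J_0$ increase to $S$ gives

$$\|\tilde f-f\|\le\|f^*-f\|+o_p(1).\tag{5.7}$$

This settles the first part of (3.2) when $t=0$.

Let $t>0$ and $\epsilon>0$. By unimodality and the condition on $\{f=t\}$, the supremum of $f$ outside the $\epsilon/2$-neighbourhood of $S$ is less than $t$. By Proposition 5.1, whp every $p\in\mathcal P_h$, with mode $\theta$, satisfies

$$p_i\le n^{-2}\quad\text{unless }X_i\text{ is within }\epsilon\text{ of }S\cup\{\theta\}.\tag{5.8}$$

Thus all but $o_p(1)$ of the mass of $\tilde f$ outside $S$ lies in a set of measure $O(\epsilon)$. Since $\|\tilde f\|=O_p(1)$, the Cauchy–Schwarz inequality gives $\int_{S^c}\tilde f\to0$ in probability. Now combine (5.7) with the identity

$$\|\tilde f-f^*\|^2=\|\tilde f-f\|^2-\|f^*-f\|^2+2\int_{S^c}(f+c_t)\tilde f.$$

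For $\bar p$, put $s_0=1/F(S)$. Subtracting a tangent line at $s_0$ shows that minimising $D_\rho$ is equivalent to minimising $n^{-1}\sum\psi(np_i)$, where $\psi$ is continuous, strictly convex and nonnegative on $[0,\infty)$, and vanishes only at $s_0$. Repeat the construction above with $G=f1_{J_0}$. Proposition 5.2(c), with $\epsilon\downarrow0$ and $J_0\uparrow S$, gives

$$n^{-1}\sum_i\psi(n\bar p_i)\le\{1-F(S)\}\psi(0)+o_p(1).$$

The data outside $S$ already contribute $\{1-F(S)\}\psi(0)-o_p(1)$. This is trivial if $t=0$. Otherwise it follows from (5.8), because the exceptional data outside $S$ form a fraction $O(\epsilon)+o_p(1)$ of the sample.

Hence $n\bar p_i$ is arbitrarily close to $s_0$ for all but $o_p(n)$ of the data in $S$. Those data account for almost all the weight, so

$$\sum_i|\bar p_i-s_0n^{-1}1_S(X_i)|\to0$$

in probability. A kernel estimator is $L_1$-consistent whenever $h\to0$ and $nh\to\infty$ (Devroye (1983)). Applying this to the data in $S$ completes the proof. ∎

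**Proof of Corollary 3.1.** Sufficiency follows by applying Theorem 3.1(b) along subsequences. For necessity, pass to a subsequence and use (2.1) to embed $\mathcal P_h$ in the feasible set for a bandwidth $\tau_1L^{3/2}/n$, where $0<\tau_1<\kappa/f_{\min}$. Choose two disjoint compact intervals on which $0<f<\kappa/\tau_1$. By Proposition 5.1, whp every $p\in\mathcal P_h$ gives one of them weight at most $1/n$. The estimate then has vanishing integral over the middle third of that interval, which rules out consistency. ∎

**Proof of Theorem 3.2.** *Lower bound.* Let $\beta_1>\beta$, and choose a fixed subinterval of $(A,B)$ on which $\tau_nf\le\beta_1\kappa$. Take $v<1/\beta_1$ close to the minimiser in (3.3). Since $\gamma(\beta)\le2/3$, we may assume $a(v)<1$. For small $\zeta>0$, divide the subinterval into $N\asymp n^{1-\beta_1v-\zeta}$ equal blocks. By (5.2), whp the middle third of every block contains a $v$-gap.

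Put $\varepsilon=n^{-a(v)-2\zeta}$. Then $n^\zeta h=o(\varepsilon)$. Also $\varepsilon$ is of smaller order than the block length, because $a(v)+\beta_1v>1$ by (2.2).

Let $p\in\mathcal P_h$ and $u=\hat f(\cdot|p)$. Consider a block on which $u$ is monotone, and let $z$ be the centre of its gap. Suppose the integral of $(u-f)^2$ over the block is less than $\varepsilon^3$. Then each of $[z-2\varepsilon,z-\varepsilon]$ and $[z+\varepsilon,z+2\varepsilon]$ contains a point where $|u-f|\le\varepsilon$. By monotonicity and (ii), $u$ varies by $O(\varepsilon)$ on $[z-\varepsilon,z+\varepsilon]$, and $u(z)\ge f_{\min}/2$. This contradicts (5.1).

Since $u$ is monotone on all but at most one block,

$$\|u-f\|^2\ge(N-1)\varepsilon^3\ge c\,n^{1-\beta_1v-3a(v)-7\zeta}.$$

The exponent can be made arbitrarily close to $-\gamma(\beta)$.

*Upper bound.* We establish three facts, which hold under the conditions of Theorem 3.3 as well.

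First, fix $1<\beta_0<\liminf\tau_nf_{\min}/\kappa$ and $\epsilon>0$. There is $\zeta>0$ such that whp the following holds. Let $g\le L$ be any unimodal density on $[A,B]$ with mode $m$, satisfying $|g(x)-g(z)|\ge2Ln^{-\zeta}|x-z|$ on each side of $m$. Then some feasible estimate $f_1\le CL$ satisfies

$$\|f_1-g\|^2\le n^\epsilon\{n^{-\gamma(\beta_0)}+h\}.\tag{5.9}$$

To see this, apply Proposition 5.2 at the bandwidth $h_0=\beta_0\kappa L^{3/2}/(nf_{\min})$, with $J=[A+2Lh_0,B-2Lh_0]$ and with $\epsilon/2$ in place of $\epsilon$. We may assume $\epsilon$ is small. Let $G_0(x)$ be the infimum of $g(z)/H(z)$ over $z$ between $m$ and $x$. This function is unimodal. Since $g/H\le2L$,

$$0\le g(x)-G_0(x)H(x)\le\sup_z\big[g(x)-g(z)+2L\{H(z)-H(x)\}\big]\le2LZ(x),$$

with $z$ in the same range. Restrict $G_0$ to $J$ and raise it to its maximum on $J_m$. This changes it on a set of measure at most $6Lh_0$, and makes it admissible. Parts (a) and (b) of the proposition, followed by normalisation, give (5.9).

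Second, Bernstein's inequality on a grid of quantiles shows that whp

$$|F_n(I)-F(I)|\le C\{(L|I|/n)^{1/2}+L/n\}\quad\text{for all intervals }I.\tag{5.10}$$

Let $\mathcal V$ be the class of integrable functions with total variation at most $CL$. For $u\in\mathcal V$ and $y>0$, the sets $\{u>y\}$ and $\{u<-y\}$ together comprise $N(y)$ intervals, where $\int N(y)\,dy\le CL$. Apply (5.10) to these intervals, integrate over $y$, and use the Cauchy–Schwarz inequality to obtain

$$\Big|\int u\,d(F_n-F)\Big|\le CL\{(\|u\|_1/n)^{1/2}+L/n\}.\tag{5.11}$$

Put $Q_U(u)=\int_Uu^2-2\int_Uu\,dF_n$ and $Q=Q_{\mathbb R}$, and let $\|\cdot\|_U$ be the $L_2$ norm on $U$. For an interval $U$ write $U_0=U\cap(A,B)$. Apply (5.11) to $(u-f)1_{U_0}$, whose $L_1$ norm is at most $|U_0|^{1/2}\|u-f\|_U$. Young's inequality then gives, for $u\in\mathcal V$,

$$\big|Q_U(u)-Q_U(f)-\|u-f\|_U^2\big|\le\tfrac12\|u-f\|_U^2+CL^{4/3}|U_0|^{1/3}n^{-2/3}+CL^2/n.\tag{5.12}$$

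Third, (5.10) implies $F_n(I)\le C(|I|+h)$. Hence $\hat f\le C$, and $\int|u-\phi_h*u|\,dF_n\le CLh$ for $u\in\mathcal V$. Therefore $\|u-\hat f\|^2=Q(u)+\|\hat f\|^2+O(Lh)$ on $\mathcal V$. Put $f_2=\min(\tilde f,L)\in\mathcal V$. As $\hat f\le L$,

$$(\tilde f-\hat f)^2\ge(f_2-\hat f)^2+(\tilde f-f_2)^2.$$

Optimality of $\tilde f$ now yields, for every feasible $f_1\le CL$,

$$Q(f_2)+\|\tilde f-f_2\|^2\le Q(f_1)+CLh.\tag{5.13}$$

Take $g=f$ in (5.9), and apply (5.12) with $U=\mathbb R$ to both sides of (5.13). Whp,

$$\|\tilde f-f\|^2\le Cn^\epsilon\{n^{-\gamma(\beta_0)}+n^{-2/3}\}.\tag{5.14}$$

Letting $\beta_0\uparrow\beta$ and $\epsilon\downarrow0$ completes the proof. ∎

**Proof of Theorem 3.3.** The standard maximal inequality $P\{\sup_{x>m}F_n((m,x])/F((m,x])\ge y\}\le1/y$, and its counterpart for $x<m$, show that $\check f\le L$ whp.

Let $\Delta$ be a maximal interval of constancy of $\check f$ within $[A,m)$ or $(m,B]$. Suppose $u$ is nonincreasing on $\Delta$ in the direction away from $m$. The definition of $\check f$ gives $\int_\Delta u\,dF_n\le\int_\Delta u\check f$, with equality for constants. Hence

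$$Q_\Delta(u)-Q_\Delta(\check f)\ge\|u-\check f\|_\Delta^2.\tag{5.15}$$

In particular $Q(\check f)\le Q(f)$, and (5.12) gives, whp,

$$\|\check f-f\|^2\le CL^{4/3}n^{-2/3}.\tag{5.16}$$

Together with Theorem 3.2, this proves the last assertion of the theorem.

For the first assertion choose $\beta_0$ with $\beta_0^2>3/2$, so that $\gamma(\beta_0)>2/3$. Apply (5.9), with $\epsilon$ small, to

$$g=(1-n^{-\zeta/2})\check f+n^{-\zeta/2}f.$$

By (5.16), the resulting estimate satisfies $\|f_1-\check f\|\le n^{-1/3-c}$ for some $c>0$. Using (5.11) on $(A,B)$, and (5.16) again, we find that

$$Q(f_1)-Q(\check f)=\|f_1-f\|^2-\|\check f-f\|^2-2\int(f_1-\check f)\,d(F_n-F)=o(n^{-2/3}).$$

Thus (5.13) becomes

$$Q(f_2)-Q(\check f)+\|\tilde f-f_2\|^2\le o(n^{-2/3}).\tag{5.17}$$

It remains to allow for the mode of $\tilde f$ being different from $m$. Put $d=n^{-1/5}$. Consider a subinterval of $(A,B)$ of length $d$ on one side of $m$. By (ii), a function that is constant there, or monotone in the direction opposite to $f$, has squared distance at least $cd^3=cn^{-3/5}$ from $f$. So (5.14) and (5.16) imply that whp the mode of $\tilde f$ is within $d$ of $m$, and each $\Delta$ is shorter than $d$.

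Let $U$ consist of $m$ and the intervals $\Delta$ that meet $[m-d,m+d]$. Then $|U|\le4d$. Outside $U$ the function $f_2$ is monotone in the correct direction, and (5.15) gives

$$Q_{U^c}(f_2)-Q_{U^c}(\check f)\ge\|f_2-\check f\|_{U^c}^2.$$

On $U$, (5.15) gives $Q_U(\check f)\le Q_U(f)$, and the last two terms in (5.12) are $o(n^{-2/3})$. Consequently $\|\check f-f\|_U^2=o(n^{-2/3})$, and

$$Q_U(f_2)-Q_U(\check f)\ge\tfrac12\|f_2-f\|_U^2-o(n^{-2/3}).$$

Substituting these bounds in (5.17) shows that whp $\|f_2-\check f\|_{U^c}$, $\|f_2-f\|_U$ and $\|\tilde f-f_2\|$ are all $o(n^{-1/3})$. The triangle inequality completes the proof. ∎
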